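# On the maximal length of solutions to a differential inclusion for polynomial minimization over a polytope

Claude

*Autonomous unpublished manuscript*

Abstract— **Nistri and Quincampoix showed that the trajectories of a differential inclusion for constrained minimization have finite length when the data are subanalytic and regular. We determine how long these trajectories can be when the cost is a polynomial of degree at most $d\ge2$ and the constraint set is a convex polytope in $\mathbf R^n$ with at most $m\ge 2n$ facets. For fixed $n\ge2$, the worst ratio between the length of a trajectory starting in the polytope and the diameter of the polytope has exact order $d^{\,n-1-k}(m+d)^k$, where $k=\lfloor (n-1)/2\rfloor$. Concave quadratic costs already give the order $m^k$, whereas the ratio is known to be bounded for convex costs. For the cost $-\|x\|^2$ we find the order within a factor $\sqrt m$. We also exhibit a quadratic cost and a convex body in $\mathbf R^3$ for which no trajectory starting in the interior converges.**

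Notation:

$N_S(x)$: normal cone to the convex set $S$ at $x$

$\partial H$: generalized gradient of $H$

$E(x)$: smallest face of the polytope $S$ containing $x$ ($S$ itself counts as a face)

$v_E$: orthogonal projection of $v$ on the linear space parallel to the face $E$

$\nabla_E\phi=(\nabla\phi)_E$

$D$: diameter of $S$

$k=\lfloor (n-1)/2\rfloor$

$c_n,C_n$: positive constants depending only on $n$, not the same at each occurrence

$A\asymp B$: $c_nB\le A\le C_nB$

## I. Introduction

We study the problem

$$\min_S\phi,\qquad\textbf{(MP)}$$

where $\phi$ is a polynomial and $S=\{V\le0\}\subset\mathbf R^n$ is compact and convex with nonempty interior. For much more general data, Nistri and Quincampoix [12] attach to **(MP)** the inclusion

$$x'\in\begin{cases}-\sigma\partial V(x)&x\notin S,\\ -\nabla\phi(x)&x\in\mathrm{int}(S),\\ -\nabla\phi(x)-[0,\sigma]\partial V(x)&x\in\mathrm{bd}(S).\end{cases}\tag{1}$$

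They require $\partial V$ to stay away from zero just outside $S$, and $V$ to stay away from zero far from $S$. Their Theorem 2 says that, for subanalytic and regular data and large $\sigma$, trajectories starting near $S$ converge and have finite length. The argument is local and gives no estimate in terms of the size of the problem. Our purpose is to find the best such estimate for polytopes.

As in the examples of [12], we take $V=\mathrm{dist}(\cdot,S)$. This function meets the two requirements above, is regular, and is subanalytic if $S$ is a polytope. We fix $\sigma>\max_S\|\nabla\phi\|$, and by a *trajectory* we mean a solution of (1) starting in $S$.

Since $V$ decreases outside $S$, a trajectory remains in $S$ and solves

$$x'\in-\nabla\phi(x)-N_S(x).\tag{2}$$

Inclusion (2) has a unique solution from each point of $S$, see [3]. For almost all (a.a.) $t$ its velocity is orthogonal to $N_S(x(t))$. Thus the normal term has norm at most $\|\nabla\phi\|$, and the solution also solves (1). Moreover,

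$$\frac{d}{dt}\phi(x)=-\|x'\|^2,\qquad\text{and}\qquad x'=-\nabla_{E(x)}\phi(x)\ \text{ if $S$ is a polytope.}\tag{3}$$

In particular $\int_0^\infty\|x'\|^2dt<\infty$, and the limit of a convergent trajectory is a critical point, that is, a zero of $\nabla\phi+N_S$.

Define

$$L_n(m,d)=\sup\ \frac1D\int_0^\infty\|x'(t)\|\,dt,$$

the supremum being over polytopes with at most $m$ facets, costs of degree at most $d$, and their trajectories. Theorems 1–3 show that

$$L_n(m,d)\asymp d^{\,n-1-k}(m+d)^k\qquad(n\ge2,\ d\ge2,\ m\ge2n).$$

So the number of facets does not affect the order in the plane, while in $\mathbf R^3$ a quadratic cost can produce a length proportional to $m$. Asymptotic rates do not detect this: for quadratic costs with affine constraints the convergence is exponential or in finite time [6]. Theorem 4 treats the cost of the examples in [12] with its sign reversed. Example 2 shows that the subanalyticity of $V$ in ([12], Theorem 2) cannot be replaced by convexity, even for a quadratic cost.

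The closest earlier result is due to D'Acunto and Kurdyka [4]. They obtain the order $d^{n-1}$ for unconstrained gradient trajectories in a ball. From [4], [8] we take the comparison of a trajectory with a curve of minimal slope, and from [4] the use of Chebyshev polynomials in examples. For convex costs the length is at most $C_nD$ on every convex set [5], [9]. We are not aware of an earlier determination of the dependence on $m$ for nonconvex costs.

Our lower bounds use nested oscillations, an idea familiar from the Klee–Minty cube [7]. It also underlies the continuous-time Hopfield networks of Šíma and Orponen [15], whose transients are exponentially long in the dimension. The polytopes of Theorem 2 are modelled on the deformed products of polygons of Amenta and Ziegler [1]. Those products give monotone paths with many edges for linear costs, for which the trajectories of (2) are nevertheless short.

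## II. Main Results

### A. Upper bound for polynomial costs

We recall two facts.

**(F1)** A polytope of dimension $p$ with at most $m$ facets has at most $2^{p+1}\binom{m}{\lfloor p/2\rfloor}$ nonempty faces. This is a weak form of the upper bound theorem [10], [14].

**(F2)** A system of $j$ polynomial equations in $(x,\lambda)\in\mathbf C^{j-1}\times\mathbf C$, of degree at most $\delta$ in $x$ and at most one in $\lambda$, has at most $j\delta^{j-1}$ nonsingular solutions. This is the multihomogeneous Bézout bound [11].

*Theorem 1:* Let $n\ge2$, $d\ge2$ and $m>n$. Then

$$L_n(m,d)\le C_n\,d^{\,n-1-k}(m+d)^k,\qquad L_n(m,2)\le n^22^n\binom mk.$$

*Proof.* We may assume that $\phi$ is not constant. Put $g_E=\|\nabla_E\phi\|^2$ and $g(x)=g_{E(x)}(x)$. The function $g$ is semialgebraic. It is lower semicontinuous on $S$, because $E(x)\subset E(y)$ for $y\in S$ near $x$. For $\tau\in\phi(S)$ let $g_*(\tau)$ be its minimum on $S\cap\{\phi=\tau\}$.

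For each face $E$ of positive dimension define

$$\Phi_E(x,\lambda)=\lambda\nabla_E\phi(x)-\nabla_Eg_E(x),\qquad (x,\lambda)\in\mathrm{aff}(E)\times\mathbf R.$$

By Sard's theorem there are arbitrarily small $b\ne0$ such that $b_E$ is a regular value of $\Phi_E$ for every $E$. Fix such a $b$. Each $\Gamma_E=\Phi_E^{-1}(b_E)$ is then a smooth curve, possibly empty.

Choose semialgebraically a minimizer $\gamma(\tau)$ of $g+\langle b,\cdot\rangle$ on $S\cap\{\phi=\tau\}$. The map $\gamma$ is injective, and $g(\gamma(\tau))\le g_*(\tau)+\beta$, where $\beta=\|b\|D$. After we discard finitely many values of $\tau$, it is $C^1$ and lies locally in the relative interior of one face $E$.

Differentiating $\phi(\gamma(\tau))=\tau$ gives $\langle\nabla_E\phi,\gamma'\rangle=1$. Hence $\|\gamma'\|\ge(g_*+\beta)^{-1/2}$. Also $\nabla_E\phi\neq0$, so the Lagrange rule gives $(\gamma(\tau),\lambda)\in\Gamma_E$ for some $\lambda$.

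By (3), a trajectory satisfies $\|x'\|^2\ge g_*(\phi(x))$ for a.a. $t$. The substitution $\tau=\phi(x(t))$ yields

$$\int_0^\infty\frac{\|x'\|^2\,dt}{(\|x'\|^2+\beta)^{1/2}}\le\int\|\gamma'\|\,d\tau\le\sum_{i=1}^n\int\#\{\tau:\gamma_i(\tau)=s\}\,ds.\tag{4}$$

In each of the last integrals $s$ ranges over an interval of length at most $D$.

For a.a. $s$ the hyperplane $\{x_i=s\}$ contains no vertex of $S$, and $s$ is a regular value of $x_i$ on every $\Gamma_E$. Let $E$ be a face of dimension $j$ meeting this hyperplane. On the hyperplane, $\Phi_E=b_E$ is a system as in (F2) with $\delta=2d-3$, and its real solutions are nonsingular. Therefore

$$\#\{\tau:\gamma_i(\tau)=s\}\le\sum_{j=1}^n j(2d-3)^{j-1}f_j,\tag{5}$$

where $f_j$ is the number of $j$-dimensional faces meeting the hyperplane.

We have $f_j\le\binom m{n-j}$. These faces also give distinct faces of the $(n-1)$-dimensional section of $S$, so $\sum_jf_j\le2^n\binom mk$ by (F1). Use the first estimate when $n-j\le k$ and the second otherwise. Then (5) is at most $C_nd^{\,n-1-k}(m+d)^k$. For $d=2$ it is at most $n2^n\binom mk$. Letting $b\to0$ in (4) completes the proof. □

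### B. Lower bound for quadratic costs

Our examples are chains of identical mechanisms. In each one a variable $y$ is pushed against a row of barriers, which open only when a second variable $z$ moves alternately to the left and to the right. While $y$ is blocked, it transmits a force to $z$. This force drives the next mechanism.

Let $Q=[-1,1]^2$. Consider functions

$$H(y,z)=h(y,z,u(y,z)),$$

where $h$ is a polynomial, $u$ is a maximum of $\mu$ affine functions, and $\partial_uh>0$ on the graph of $u$ over $Q$. Then $\partial H=(\partial_yh,\partial_zh)+\partial_uh\,\partial u$. We call $\mu$ the *size* of $H$ and $\deg h$ its *degree*. We also admit polynomials $H=h(y,z)$, to which we assign size $0$.

Let $0<\alpha\le1/16$, let $r,r'\in(0,\frac12]$, and let $K\ge0$ be an integer. We call $H$ a *stage of type* $(\alpha,r,r',K)$, with threshold $P>0$, if the following hold for all $(y,z)\in Q$ and $(p,q)\in\partial H(y,z)$.

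**(S1)** $|q|\le1$.

**(S2)** If $|p|\ge(1-\alpha)P$, then $|q|\ge1-8\alpha$, and in addition $qz>0$ when $|z|=1$.

**(S3)** For certain fixed points $-r<e_1<\dots<e_{2K}<r$, called *gates*, we have $p>P$ whenever $y=e_j$ and $(-1)^jz\le r'$.

An *upcrossing* of $[-r,r]$ is a passage from $-r$ to $r$. Upcrossings are counted on nonoverlapping time intervals.

*Lemma 1:* For $1\le i\le l$, let $H_i$ be a stage of size $\mu_i$, threshold $P_i$ and type $(\alpha_i,r_{i-1},r_i,K_i)$, where $\alpha_i=8^{i-l}/16$. Put $I=\{i:\mu_i>0\}$, $a_0=1$ and $a_i=a_{i-1}/P_i$. Fix $s_0,\dots,s_l>0$, and write the points of $\mathbf R^n$, $n=l+1+|I|$, as

$$x=(s_0y_0,\dots,s_ly_l,(\xi_i)_{i\in I}).$$

Define

$$S=\{x:\ |y_i|\le1\ \ (0\le i\le l),\quad \eta u_i(y_{i-1},y_i)\le\xi_i\le1\ \ (i\in I)\},$$

$$\phi(x)=-y_0+\sum_{i=1}^la_ih_i(y_{i-1},y_i,\xi_i/\eta)-\tfrac12\|\xi\|^2,$$

where the third argument of $h_i$ is absent if $i\notin I$. For small $\eta>0$, the polytope $S$ has nonempty interior and at most $2n-|I|+\sum\mu_i$ facets. It has a trajectory along which each $y_i$ makes at least $K_1\cdots K_i$ upcrossings of $[-r_i,r_i]$.

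*Proof.* The assertions about the interior and the facets hold as soon as $\eta|u_i|<1$ on $Q$. Start at any point with $y_0=-1$ and $\xi_i=\eta u_i$ for $i\in I$. Constants in this proof may depend on all the data except $\eta$.

*Step 1: the reduced dynamics.* Let $\delta_i=\xi_i/\eta-u_i(y_{i-1},y_i)\ge0$. Choose $\rho>0$ so that each $\partial_uh_i$ is bounded below by a positive constant when $\delta_i\le\rho$. We work on the maximal initial time interval on which all $\delta_i<\rho$.

On this interval $\xi_i=O(\eta)$, so the constraints $\xi_i\le1$ are inactive. Inclusion (2) reads

$$s_i^2y_i'=-\partial_{y_i}\phi-\sum_{j\in I}\lambda_j\zeta_{j,i}-\nu_i,\qquad \eta(\xi_j'-\xi_j)=\lambda_j-a_j\partial_uh_j.\tag{6}$$

Here $\nu_i\in N_{[-1,1]}(y_i)$, the vector $\zeta_j$ is a subgradient of $u_j$ as a function of $y$, and $\lambda_j\ge0$ vanishes if $\delta_j>0$.

At a.a. times with $\delta_j=0$ we have $\delta_j'=0$. Thus $|\xi_j'|\le C\eta\|y'\|$, and

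$$|\lambda_j-a_j\partial_uh_j|\le C\eta^2(1+\|y'\|).\tag{7}$$

Since $\nu_iy_i'=0$ for a.a. $t$, the first equation in (6) gives $\|y'\|\le C+C\eta^2\|y'\|$. So $y'$ is bounded uniformly for small $\eta$. Where $\delta_j>0$, the second equation now gives $\delta_j'\le-c\eta^{-2}+C<0$. Hence every $\delta_j$ vanishes identically, and our time interval is $[0,\infty)$.

Substituting (7) in (6), we obtain for a.a. $t$

$$s_i^2y_i'=-(a_iq_i+a_{i+1}p_{i+1}+\nu_i)+O(\eta^2),\qquad0\le i\le l,\tag{8}$$

with $(p_i,q_i)\in\partial H_i(y_{i-1},y_i)$. By convention $q_0=-1$ and $a_{l+1}p_{l+1}=0$.

*Step 2: $y_0$ reaches $1/2$.* We claim that the expressions in parentheses in (8) cannot all vanish at a point with $y_0<1$. Suppose that they do. For $i=0$ we have

$$|q_i|\ge1-8^{\,i+1-l}/16,\qquad\nu_iq_i\ge0.\tag{9}$$

If (9) holds for some $i<l$, then

$$a_{i+1}|p_{i+1}|=|a_iq_i+\nu_i|\ge a_i(1-\alpha_{i+1}).$$

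So $|p_{i+1}|\ge(1-\alpha_{i+1})P_{i+1}$, and (S2) gives (9) for $i+1$. For $i=l$, (9) contradicts $a_lq_l+\nu_l=0$. This proves the claim.

The maps $\partial H_i$ have compact graphs over $Q$, and $N_{[-1,1]}$ has closed graph. The vector of these expressions is therefore bounded away from zero on $\{y_0\le1/2\}$. For small $\eta$ the same is true of $y'$. Since $\int_0^\infty\|x'\|^2dt<\infty$, the trajectory must leave this set. Thus $y_0$ makes an upcrossing of $[-r_0,r_0]$.

*Step 3: the gates.* Let $e_j$ be a gate of $H_i$. By (S3) and compactness, there is $\kappa>0$ such that $p_i\ge P_i+\kappa$ in a neighborhood of

$$\{y_{i-1}=e_j,\ (-1)^jy_i\le r_i\}.$$

We may assume $|y_{i-1}|<1$ there, so that $\nu_{i-1}=0$. For small $\eta$, (8) and (S1) give in this neighborhood

$$s_{i-1}^2y_{i-1}'\le a_{i-1}-a_i(P_i+\kappa)+O(\eta^2)=-a_i\kappa+O(\eta^2)<0.$$

Consequently, when $y_{i-1}$ first reaches $e_j$ during an upcrossing, we must have $(-1)^jy_i>r_i$. The gates are first reached in the order $e_1,\dots,e_{2K_i}$. Every upcrossing by $y_{i-1}$ therefore contains $K_i$ upcrossings by $y_i$, and the lemma follows by induction. □

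*Theorem 2:* Let $n\ge3$ and $m\ge8n$. There exist a polytope in $\mathbf R^n$ with at most $m$ facets, a concave quadratic cost, and a trajectory of length at least

$$\frac D{2\sqrt n}\Big(\frac m{4n}\Big)^k.$$

*Proof.* Given an integer $K\ge1$, put $Y=K(2y+1)$ and

$$H(y,z)=\max_{-K\le j\le3K}\Big\{-\frac{(Y-j)^2}{2\alpha}-(-1)^jz\Big\},\qquad P=\frac{2K}\alpha\Big(\frac12-\frac{3\alpha}2\Big),\tag{10}$$

where $j$ runs over the integers. Then $H=u-Y^2/(2\alpha)$, with $u$ a maximum of $4K+1$ affine functions. We show that $H$ is a stage of type $(\alpha,\frac12,\frac12,K)$.

The gradient of the $j$-th term is $\big(\frac{2K}\alpha(j-Y),\,-(-1)^j\big)$, which gives (S1). A term with $|Y-j|\ge1$ is never active, as comparison with the nearest integer shows. If $Y$ lies strictly between two consecutive integers and $j$ is one of them, then the $j$-th term is active exactly when

$$|Y-j|\le\tfrac12-2\alpha(-1)^jz.\tag{11}$$

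It is the only active term when the inequality is strict.

To check (S2), let $|p|\ge(1-\alpha)P$. Take the active index $j$ for which $j-Y$ has the sign of $p$. Let $\lambda\ge0$ be the weight of the other neighboring integer in the convex combination giving $(p,q)$. Then

$$|Y-j|-\lambda=\frac{\alpha|p|}{2K}>\frac12-2\alpha.$$

With (11), this gives

$$0\le\lambda<2\alpha\big(1-(-1)^jz\big)\le4\alpha.$$

Since $q=-(-1)^j(1-2\lambda)$, we get $|q|\ge1-8\alpha$. If $|z|=1$, the same inequality forces $(-1)^jz=-1$, and so $qz>0$.

For (S3), take as gates the points where $Y=j-\frac12+\frac54\alpha$, $1\le j\le2K$. They satisfy $|y|<\frac12$. At the $j$-th gate, (11) is strict when $(-1)^jz\le\frac12$. In that case $p=\frac{2K}\alpha(\frac12-\frac54\alpha)>P$.

Apply Lemma 1 to $k$ such stages, with $K=\lceil m/(4n)\rceil$ and all $s_i=1$. The cost is concave and quadratic, and the dimension is $2k+1$. If $n$ is even, multiply the polytope by $[-1,1]$. The result lies in $[-1,1]^n$, so $D\le2\sqrt n$. It has at most $2n+4kK\le m$ facets. The coordinate $y_k$ makes at least $K^k$ upcrossings of an interval of length one. □

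*Remark 1:* For quadratic costs the estimates are uniform in the dimension in the following sense. By Theorems 1 and 2, $L_n(m,2)^{1/k}$ lies between two absolute positive multiples of $m/n$ for all $n\ge3$ and $m\ge8n$.

### C. Lower bound for polynomial costs

*Theorem 3:* Let $n\ge2$, $d\ge2$ and $m\ge2n$. Then

$$L_n(m,d)\ge c_n\,d^{\,n-1-k}(m+d)^k.$$

*Proof.* We need two more kinds of stages.

*Lemma 2:* Given $\alpha$ and $r$, there is $C$ such that for all integers $M_1,M_2\ge1$ there exist

(a) a stage of type $(\alpha,r,\alpha/2,M_1)$, of degree at most $CM_1$ and size $0$;

(b) a stage of type $(\alpha,r,\alpha/2,M_1M_2)$, of degree at most $CM_1$ and positive size at most $CM_2$.

*Proof.* Fix an odd polynomial $\chi$, increasing on $[-2,2]$, with $\chi(2)=1$ and $\chi(\alpha/2)\ge1-\alpha$. A normalized primitive of a high power of $4-t^2$ will do. For odd $N$, the function $\psi(w)=\sin(N\arcsin w)$ is a polynomial of degree $N$. Put

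$$G(w,z)=\int_0^{z-\psi(w)}\chi(t)\,dt,\qquad\Lambda=\frac N{\sqrt{1-\alpha^2}}.$$

For $|w|\le\alpha$ we have $|\psi|\le1$ and $|\psi'|\le\Lambda$. Hence, if also $|z|\le1$,

$$|G_z|\le1,\qquad|G_w|\le\Lambda|G_z|,\qquad zG_z\ge0\ \text{ when }|z|=1.\tag{12}$$

Call *marks* the points $w_j\in[-\alpha,\alpha]$ with $N\arcsin w_j=j\pi+\arcsin\alpha$, where $j$ is an integer. At a mark, $\psi=(-1)^j\alpha$ and $(-1)^j\psi'\ge(1-\alpha^2)\Lambda$. Since $G_w=-\chi(z-\psi)\psi'$, it follows that

$$G_w(w_j,z)>(1-2\alpha)\Lambda\qquad\text{if }|z|\le1,\ (-1)^jz\le\alpha/2.\tag{13}$$

Consecutive marks are at most $\pi/N$ apart. We can therefore choose $N\le CM_1$ so that every open subinterval of $[-\alpha,\alpha]$ of length $\min\{2r\alpha,\alpha^2/8\}$ contains $2M_1$ consecutive marks, the first with odd index.

(a) Take $H=G(\alpha y,z)$ and $P=(1-2\alpha)\alpha\Lambda$. By (12), $|p|\ge(1-\alpha)P$ implies $|q|\ge1-3\alpha$, and (S1), (S2) hold. By (13), the points $w_j/\alpha$ supply $2M_1$ gates in $(-r,r)$.

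(b) Put $Y=M_2y/r$ and

$$u(y)=\max_{|i|\le M_2/r+1}\Big(iY-\frac{i^2}2\Big),\qquad w=\alpha\Big(u-\frac{Y^2}2\Big),$$

where $i$ runs over the integers. For $|y|\le1$ we have $w=-\frac\alpha2\mathrm{dist}(Y,\mathbf Z)^2$. Take

$$H=2\Lambda w+G(w,z),\qquad P=\frac{\alpha M_2}{2r}(3-5\alpha)\Lambda.$$

Then $\partial_uh=\alpha(2\Lambda+G_w)>0$. The elements of $\partial H$ are

$$p=\frac{\alpha M_2}r\,\delta\,(2\Lambda+G_w),\qquad q=G_z,$$

where $\delta$ is a convex combination of the numbers $i-Y$, with $i$ an integer nearest to $Y$.

As $|\delta|\le\frac12$, the inequality $|p|\ge(1-\alpha)P$ gives $2\Lambda+G_w\ge(3-8\alpha)\Lambda$. Together with (12), this yields (S1) and (S2).

For $1\le i\le M_2$, let $Y$ increase through $(i-\frac12,\,i-\frac{1-\alpha}2)$. Then $0<y<r$ and $\delta>\frac{1-\alpha}2$, while $w$ increases through an interval of length at least $\alpha^2/8$. In each of these $M_2$ intervals take as gates the points corresponding to $2M_1$ consecutive marks, the first with odd index. Condition (S3) follows from (13), because $(1-\alpha)(3-2\alpha)>3-5\alpha$. □

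We return to Theorem 3. We use Lemma 1 with $s_i=1$, $r_0=\frac12$ and $r_i=\alpha_i/2$. Since $l<n$, the constants of Lemma 2 depend only on $n$. Choose $A=A(n)$ large, and put $M_1=\lfloor d/A\rfloor$ and $M_2=\lfloor m/A\rfloor$.

Suppose first that $d\ge A$. A chain of $n-1$ stages of kind (a) lives on the cube, which has $2n$ facets. It gives $L_n(m,d)\ge c_nd^{n-1}$, and this suffices if $m\le d$.

If $m>d\ge A$, use $k$ stages of kind (b) and $n-1-2k\in\{0,1\}$ stages of kind (a). The dimension is $n$. For $A$ large, the degree is at most $d$ and there are at most $m$ facets. We obtain

$$L_n(m,d)\ge c_n(M_1M_2)^kM_1^{\,n-1-2k}\ge c_n\,m^kd^{\,n-1-k}.$$

Finally, if $d<A$, we only need the bound $c_nm^k$. For $n\ge3$ and $m\ge8n$ this is Theorem 2. In the remaining cases $m^k$ is bounded in terms of $n$, and a linear cost on the cube gives $L_n(m,d)\ge1$. □

*Remark 2:* The long trajectories are not exceptional. On bounded time intervals, solutions of (2) depend continuously on the initial point and on the coefficients of $\phi$. Length is lower semicontinuous. On the same polytopes, half of the above lengths is therefore exceeded for an open set of initial points and costs.

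### D. The cost $-\|x\|^2$

Let $L_n^*(m)$ be defined like $L_n(m,2)$, but with the cost fixed to be $-\|x\|^2$. The position of the polytope remains arbitrary. The exponent of $m$ is then roughly halved. In this case our two bounds differ by a factor $\sqrt m$, and we do not know the exact order in general.

*Theorem 4:* Let $n\ge4$, $m\ge2n$ and $l=\lfloor n/2\rfloor$. Then

$$c_n\,m^{(l-1)/2}\le L_n^*(m)\le C_n\,m^{l/2}.$$

*Proof.* After rescaling time, $\phi=-\frac12\|x\|^2$.

For the lower bound we may assume that $m$ is large, since the cube gives $L_n^*(m)\ge\frac12$. Choose $K\asymp m$ so that the construction below has at most $m$ facets. Let $H_1,\dots,H_{l-1}$ be as in (10), and put

$$H_l(y,z)=\max_{|j|\le K}\big\{-\tfrac12(Ky-j)^2\big\},\qquad P_l=K.$$

For this function $q=0$ and $|p|\le K/2$. So it is a stage of type $(\alpha_l,\frac12,\frac12,0)$.

In Lemma 1 we now have $a_i\asymp K^{-i}$. For $i<l$, let $s_i^2$ be the coefficient of $-\frac12y_i^2$ in the cost, so that $s_i^2\asymp K^{1-i}$. Take $s_l=1$ and $y_l(0)=0$.

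The variable $y_l$ is uncoupled and stays at zero. Delete it if $n=2l$, and subtract $\frac12y_l^2$ from the cost if $n=2l+1$. In both cases the cost is $-\frac12\|x\|^2$ plus an affine function, whose linear part a translation removes. The diameter is at most $C_nK^{1/2}$. The length is at least $K^{l-1}s_{l-1}\asymp K^{l/2}$. This proves the lower bound.

For the upper bound we use the following result [5], [9]. Suppose that a continuous curve in $\mathbf R^n$ is self-contracted, that is, $t\mapsto\|x(t)-x(t_1)\|$ is nonincreasing on $t\le t_1$ for each $t_1$. Then its length is at most $C_n$ times its diameter.

Put $\rho(t)=\|x(t)\|^2$ and $\rho^*=\max_S\|x\|^2$. By (3), $\rho'=2\|x'\|^2$. By (2), for a.a. $t$ and all $w\in S$,

$$2\langle x',w-x\rangle\ge\|w\|^2-\|x\|^2-\|w-x\|^2.\tag{14}$$

Consider first the initial time interval, possibly empty, on which $\rho<\rho^*-2D^2$. Taking $\|w\|^2=\rho^*$ in (14) gives $\|x'\|\ge D/2$, and hence $\rho'\ge D\|x'\|$. For $t<t_1$ in this interval,

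$$\rho(t_1)-\rho(t)\ge D\|x(t_1)-x(t)\|\ge\|x(t_1)-x(t)\|^2.$$

Now (14) with $w=x(t_1)$ shows that this part of the trajectory is self-contracted. Its length is at most $C_nD$.

Afterwards $\rho$ stays in $[\rho^*-2D^2,\rho^*]$. Divide this interval at the numbers $\rho_E=\mathrm{dist}(0,\mathrm{aff}(E))^2$. We get at most $f+1$ subintervals $[\rho_i,\rho_{i+1}]$, where $f$ is the number of faces of $S$.

By (3), $\|x'\|^2=\rho-\rho_{E(x)}$. Thus $\|x'\|^2\ge\rho-\rho_i$ while $\rho_i<\rho<\rho_{i+1}$, and there

$$\|x'\|=\frac{\rho'}{2\|x'\|}\le\frac{\rho'}{2\sqrt{\rho-\rho_i}}.$$

At a.a. times when $\rho$ equals one of the $\rho_i$, the velocity vanishes. The remaining length is therefore at most

$$\sum_i\sqrt{\rho_{i+1}-\rho_i}\le D\sqrt{2(f+1)}.$$

By (F1), $f\le C_nm^l$. □

## III. Examples

In $\mathbf R^3$ the gates can be built with explicit data and one fixed cost,

$$\phi(y,z,\xi)=\xi-\tfrac12y^2.$$

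For $j\ge0$ put

$$\ell_j(y,z)=2^{-j}y-4^{-j}\big(0.35+0.02(-1)^jz\big).$$

For $J\in\{1,2,\dots\}\cup\{\infty\}$ let

$$S_J=\Big\{0\le y\le0.9,\ \ |z|\le1,\ \ \sup_{0\le j\le J}\ell_j(y,z)\le\xi\le1\Big\}.$$

These are convex bodies of diameter less than $3$. A computation gives

$$\ell_{j-1}-\ell_j=2^{-j}(y-2^{-j}\theta_j),\qquad\theta_j=1.05-0.1(-1)^jz\in[0.95,1.15].$$

The numbers $2^{-j}\theta_j$ decrease strictly with $j$. So near a point with $y>0$, at most two consecutive $\ell_j$ can be active. We establish two properties.

(i) *There is no critical point with $y>0$.* At such a point the multipliers of the active $\ell_j$ would sum to one. If $y=0.9$, only $\ell_0$ is active, and the $y$-equation cannot hold because the slope of $\ell_0$ exceeds $0.9$. Otherwise $y$ is the weighted mean of the active slopes.

Hence $y=2^{-j}(1+\lambda)$ for some $j\ge1$ with $\ell_j$ active, where $\lambda$ and $1-\lambda$ are the multipliers of $\ell_{j-1}$ and $\ell_j$. Since $y\le2^{-j}\theta_j$, we get $0\le\lambda\le\theta_j-1$. Thus $\lambda\le0.15$ and $(-1)^jz\le\frac12$.

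The two constraints contribute $-0.02(-1)^j4^{-j}(1-5\lambda)$ to the $z$-equation. This can be balanced only at $z=(-1)^j$, a contradiction.

(ii) *When $y$ first decreases to $1.01\cdot2^{-j}$, where $1\le j\le J$, we have $(-1)^jz\ge0.4$.* Suppose not. Then $\theta_j>1.01$, and near that point $\ell_j$ is the only one of the $\ell_i$ that can be active.

Where it is inactive, $y'=y>0$. At a.a. times where it is active, with multiplier $\lambda$, we have

$$y'=y-2^{-j}\lambda,\qquad(-1)^jz'\ge0,\qquad\lambda-1=\xi'\le2^{-j}y'.$$

It follows that $(1+4^{-j})y'\ge y-2^{-j}>0$. So $y$ increases near that point and cannot arrive there from above.

*Example 1.* Let $J<\infty$. The polytope $S_J$ has at most $J+6$ facets. By Theorem 1 and (i), every trajectory converges to a point with $y=0$. By (ii), every trajectory with $y(0)>0.51$ has length at least $0.8(J-1)$.

*Example 2.* Let $J=\infty$ and $y(0)>0$. If the trajectory converged, (i) would give $y(t)\to0$. By (ii), $z(t)$ would then pass between $-0.4$ and $0.4$ infinitely often, which is impossible for a convergent Lipschitz curve. Hence no trajectory starting in the interior of $S_\infty$ converges.

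Here $\phi$ is quadratic and $V$ is convex, and all hypotheses of ([12], Theorem 2) hold except the subanalyticity of $V$. Nonconvergent gradient trajectories are well known for smooth nonanalytic costs, see [13] and, recently, [2]. In this example the cost is a fixed quadratic and the oscillation comes from the convex constraint.
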